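# Gradient Learning With an Unknown Noise Law: The Price of Adaptation for Linear Models With Bounded Independent Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gradient learning with the mode-induced loss counts near-coincidences among residuals in order to cope with non-Gaussian noise. We determine how much any method can extract from such noise when its law is unknown. Consider a $d$-dimensional linear model with an isotropic design whose one-dimensional marginals have bounded densities. The noise is independent of the covariates and lies in an interval of length one; no shape or smoothness is assumed. Suppose that, at resolution $\delta$, the noise law has squared Hellinger distance at least $\gamma$ from its shift by $\delta$. For dyadic $\delta$, and for $\delta,\gamma$ below absolute constants, we prove that the minimax sample size for learning the gradient to accuracy $\delta$ is, up to logarithmic factors,**

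$$N(d,\delta,\gamma)=\min\left\{\frac d{\delta^2},\ \frac d\gamma\max\Big[1,\ \min\big\{(d\delta)^{-7/12},\,(d\delta)^{-4/7}\gamma^{-1/7}\big\}\Big]\right\}.\tag{1}$$

**With a known law, the factor in square brackets disappears. One estimator attains (1) without knowing $\delta$ or $\gamma$, although it requires exhaustive search. Its guarantee extends to finite model-free function classes and to variable selection.**

***Index Terms*— Adaptive estimation, gradient learning (GL), Hellinger distance, learning theory, mode-induced loss, variable selection.**

## I. Introduction

Gradient learning (GL) estimates the derivatives of a regression function from differences between pairs of observations [2], [3], [4]. Its robust versions replace the square loss by the correntropy-induced loss [5] or the mode-induced loss [1]. Chen et al. [1] bound the excess risk of the latter method and report substantial empirical gains under non-Gaussian noise.

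Behind these methods lies a basic question: how accurately can a gradient be learned when nothing is known about the shape of the noise? Irregular noise can help, because every peak, jump or gap in its law carries information about displacement. An oracle that knows the law can use all these features. A learner must first detect them in the residuals.

Existing sharp results on this question impose regularity or shape conditions. Adaptation is asymptotically free at a fixed law with finite Fisher information [7], [8]. In location estimation, it is nearly free for symmetric log-concave noise [11], [12], but has a polynomial cost for symmetric unimodal noise [11]. To our knowledge, the cost for arbitrary bounded laws has not been determined even for one slope.

We determine it for linear models in every dimension. There are three contributions.

1) For bounded independent noise and isotropic designs with bounded marginal densities, one estimator attains (1) up to a factor $\log^5n$ (Theorem 2). Its building blocks are discrete analogues of the derivative of the mode-induced loss, with bandwidths chosen separately in regions of different density.
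2) We prove the matching lower bound for every centered isotropic design, when $\delta$ and $\gamma$ are below absolute constants (Theorem 3). For fixed $d$ and $\gamma$, the finest uniformly attainable resolution is therefore $n^{-7/4}$, up to logarithms.
3) We give an error bound for arbitrary designs and finite classes of grid-valued functions (Theorem 1), and derive variable selection guarantees from it.

Table I places these results among earlier ones. Our results concern sample size, and they do not cover noise whose law changes with the covariates.

**TABLE I. Guarantees Under an Unknown Noise Law**

| Work | Target | Noise condition | Conclusion |
|---|---|---|---|
| [1] | Gradient | Bounded response | Excess risk bound |
| [7], [8] | Location, slope | Fixed law, finite Fisher information (symmetric for location) | No asymptotic cost |
| [11], [12] | Location | Symmetric log-concave | At most logarithmic cost |
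| [11] | Location | Symmetric unimodal | Polynomial lower bound on the cost |
| This article | Constant gradient in $\mathbb R^d$ | Any bounded independent noise | Minimax cost up to logarithms |

Section II gives the setting and related work, and Section III defines the estimator. The proofs are in Section IV. Section V contains applications, and Section VI concludes.

## II. Preliminaries and Related Works

We observe $n\ge3$ independent copies of

$$Y=f^*(X)+\epsilon,\tag{2}$$

where $\epsilon$ has law $P$ and is independent of $X$. No centering of $P$ is needed, since a constant does not affect $\nabla f^*$. In the linear case, $f^*(x)=\beta^Tx$ and the gradient is $\beta$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. A dyadic number is an integer power of two.

### A. GL With the Mode-Induced Loss

The method of [1] minimizes a penalized, weighted sum of the terms

$$\phi(0)-\phi\Big(\frac{y_i-y_j-\mathbf g(x_j)^T(x_i-x_j)}{\sigma}\Big),$$

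where $\phi$ is a kernel. For constant $\mathbf g$ and equal weights, it rewards pairs of residuals lying within about $\sigma$ of each other. This is also the minimum error entropy criterion [6]. One bandwidth is used for all pairs, so dense regions of the noise law dominate the criterion.

### B. Information at a Given Resolution

For $\delta>0$, define the probability density $p_\delta(y)=\delta^{-1}P([y,y+\delta))$ and put

$$h_\delta(z)=\int\Big(\sqrt{p_\delta(y)}-\sqrt{p_\delta(y-z)}\Big)^2dy,\qquad \gamma_\delta(P)=h_\delta(\delta).$$

Thus $h_\delta(z)\le2$ measures how well a shift by $z$ can be detected from a histogram with bin width $\delta$ and random origin. Let $\mathcal P(\delta,\gamma)$ contain all laws that are supported in some interval of length one and satisfy $\gamma_\delta(P)\ge\gamma$.

Smoothed information is used as a finite-sample benchmark by Gupta et al. [9], [10]. Some smoothing is needed, because the unsmoothed two-point rate can be unattainable even for a known law [11, Thm. 1.7].

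The closest work is that of Compton and Valiant [11], whose adaptive lower bound hides many small steps in a unimodal density. Wang and Gao [12] obtain instance-optimal location estimators under a shape constraint. Compton and Schramm [13] study efficient algorithms for adaptive linear regression. General Hellinger bounds in terms of model complexity are provided by $\rho$-estimation [14].

### C. Closeness Testing

Two unknown distributions on $M$ points can be tested for equality, against squared Hellinger distance $\gamma$, with about $\min\{M^{3/4}/\gamma,\,M^{2/3}\gamma^{-4/3}\}$ samples [17]. With $M=1/\delta$ and $d=1$, the corresponding terms of (1) are $M^{7/12}/\gamma$ and $M^{4/7}\gamma^{-8/7}$.

Lower bounds for closeness testing use heavy points to mask coincidences among light points [15], [16], [17], and we borrow this idea. In regression, however, a narrow mask reveals the displacement that it is meant to hide. Balancing these two effects produces the new exponents.

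We also use tournaments of tests [19], the reduction of a test function to one of its level sets [18], and betting on an exchange of covariates [20].

## III. GL With Locally Adapted Pairwise Scores

### A. Proposed Estimator

Let $\mathcal F$ be a finite class of functions with values in $\mathcal G=n^{-20}\mathbb Z\cap[-n^{20},n^{20}]$. Set

$$\mathcal Z=n^{-20}\mathbb Z\cap[-4n^{20},4n^{20}],\qquad \nu=\lfloor n/(c_0\log n)\rfloor,$$

where $c_0$ is a sufficiently large absolute constant. We assume $\nu\ge1$; for smaller $n$ the upper bounds below are vacuous.

Take the following disjoint parts of the data:

- one anchor observation;
- a pilot sample, a template sample and a validation sample, each of size $\lfloor n/8\rfloor$;
- $\lfloor n/4\rfloor$ comparison pairs.

Split the template sample into batches of size $\nu$. Steps 1–4 are performed for each *challenger* $f'\in\mathcal F$, using its residuals $y_i-f'(x_i)$. Write $e_0$ for the anchor residual.

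*Step 1 (paths).* Take $z\in\mathcal Z$ and a dyadic $\delta\in[n^{-3},\min(1,|z|)]$. Draw $n^2$ independent uniform offsets $u\in[0,|z|)$. For each offset, form the disjoint cells

$$C_{j,k}=u+j\delta+kz+[0,\delta),\qquad 0\le j<\lfloor|z|/\delta\rfloor,\quad k\in\mathbb Z.$$

For each $j$, list in increasing $k$ the cells that meet $[e_0-2,e_0+2]$. If the list is nonempty, add the preceding and the following cell. Concatenate the lists into one path, which has at most $18/\delta$ vertices.

For an edge $e=(v,w)$, write $(\nabla a)_e=a_w-a_v$. A function on edges is viewed as a function on $\mathbb R$: its value at $e$ is assigned to the cell $w$, and it vanishes off these cells.

*Step 2 (segments).* Let $\hat\lambda(I)$ be $\nu$ times the pilot frequency of a set $I$ of cells. A vertex is *heavy* if $\hat\lambda_v\ge4$, and an edge is heavy if it has a heavy endpoint. Deleting the heavy vertices leaves subpaths, called runs. A run is *thin* if its $\hat\lambda$-mass is below one.

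Partition the edges of every other run into consecutive *segments* $I$ with $1\le\hat\lambda(I)\le9$, where both end vertices count toward the mass. To do this, add edges until the mass reaches one, start again from the last vertex, and merge any remainder with the last segment. For dyadic $L\ge2$, *group $L$* consists of the segments whose number $L_I$ of vertices lies in $(L/2,L]$.

*Step 3 (scores).* On a segment $I$, number the vertices and edges from one. Put $c_0=L_I^{-1/2}$ and, for $1\le k<L_I$,

$$c_k(v)=\sqrt{\tfrac2{L_I}}\cos\tfrac{\pi k(v-1/2)}{L_I},\qquad \psi_k(e)=-\sqrt{\tfrac2{L_I}}\sin\tfrac{\pi ke}{L_I},\qquad \mu_k=2\sin\tfrac{\pi k}{2L_I}.$$

The vectors $c_k$ and $\psi_k$ form orthonormal bases on vertices and edges. They satisfy $\nabla c_k=\mu_k\psi_k$ and $2k/L_I\le\mu_k\le\pi k/L_I$. For dyadic $1\le\ell\le L$, define

$$T_{L,\ell}=\sum_{I\text{ in group }L}\ \sum_{1\le k\le L_I/\ell,\ k<L_I}\mu_k\psi_kc_k^T.$$

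Also define $(T_{\rm h}a)_e=(\nabla a)_e/(\hat\lambda_v+\hat\lambda_w)$ on heavy edges, and zero on other edges. A *score* is one of these matrices applied to the vector of cell counts of one template batch.

The score from $T_{L,\ell}$ sums a differentiated kernel of bandwidth $\ell$ over the template residuals, as the derivative of the mode-induced loss does. The difference is that it acts only on regions of comparable density.

*Step 4 (validation).* Let $\mathcal A_z$ contain the sets $\{g>t\}$ and $\{g<-t\}$, $t>0$, for all scores $g$ built for $z$. Include also the half-lines $(t,\infty)$ with $t\in n^{-1}\mathbb Z\cap[e_0-3,e_0+3]$. With $\hat P$ the validation frequency, write

$$\hat a=\sqrt{\nu\hat P(A)},\qquad \hat b=\sqrt{\nu\hat P(A-z)}.$$

Choose $A\in\mathcal A_z$ to maximize $|\hat a-\hat b|$. If the maximum is below one, set $g_z=0$. Otherwise set

$$g_z=\frac{\hat a-\hat b}{16(\hat a+\hat b)}\mathbf 1_A.$$

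*Step 5 (comparison).* For a *defender* $f\in\mathcal F$, put $\Delta=f'-f$. For a comparison pair $(x,y),(x',y')$, let $r=y-f(x)$, $z=\Delta(x)-\Delta(x')$ and

$$\xi=g_{-z}\big(r-\Delta(x)\big)-g_z\big(r-\Delta(x')\big).\tag{3}$$

Note that $|\xi|\le1/8$. We say that $f'$ *defeats* $f$ if the product of $1+\xi$ over the comparison pairs is at least $n|\mathcal F|$.

### B. Computing Algorithm

**Algorithm 1: GL With Locally Adapted Pairwise Scores**

```
Require: Data and a finite class F.
Ensure:  An estimate in F.
  1) For each challenger, construct all g_z by Steps 1-4.
  2) Compare every challenger with every defender by Step 5.
  3) Return an undefeated function, or any function if none exists.
```

The running time is polynomial in $n$ and $|\mathcal F|$.

For a linear model, first add independent uniform variables on $[0,n^{-10}]$ to the responses. Let $b$ range over an $n^{-20}$-net of the unit ball with at most $(3n^{20})^d$ points, and let $f_b(x)$ be a point of $\mathcal G$ nearest to $b^Tx$. Run Algorithm 1 on these functions, and denote the selected vector by $\hat\beta$.

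## IV. Learning Theory Analysis

We first bound the information lost by the learned scores, then deduce the upper bounds, and finally prove the lower bound.

*Assumption 1:* The noise is independent of $X$ and supported in an interval of length two.

*Assumption 2:* We have $f^*(x)=\beta^Tx$ with $\|\beta\|\le1$, $\mathbb EX=0$ and $\mathbb EXX^T=I_d$. For every unit vector $v$, the variable $v^TX$ has a density bounded by $C_X\ge1$.

Length two in Assumption 1 leaves room for the added uniform variable. We recall Okamoto's inequality [21].

*Lemma 1:* If $k\hat q$ is binomial with parameters $(k,q)$, then $\mathrm{Prob}\{|\sqrt{\hat q}-\sqrt q|>t\}\le2e^{-kt^2}$.

### A. Information Retained by the Scores

Throughout this subsection, Assumption 1 holds and the challenger is $f^*$, so its residuals have law $P$. For a path from Step 1, define

$$\lambda_v=\nu P(v),\qquad m_e=\lambda_v+\lambda_w,\qquad G=\sum_{e=(v,w)}\big(\sqrt{\lambda_w}-\sqrt{\lambda_v}\big)^2.$$

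Every edge satisfies

$$\nu P(w-z)=\lambda_v.\tag{4}$$

This includes the junctions between lists, where both sides vanish. Put $\|g\|_m^2=\sum_em_eg_e^2$ and

$$J=1+\max_g\frac{\langle g,\nabla\lambda\rangle^2}{\|g\|_m^2},$$

where $g$ ranges over the scores of this path and $0/0=0$. Here $G$ is the information available to an oracle, while $J$ measures the information that has been learned. We compare them through

$$\Gamma_\delta(x)=x+\sqrt{x/\delta}\,\min\big\{(x\delta)^{-1/12},\,(n/x)^{1/8}\big\}.$$

This function is increasing and concave, and $\Gamma_\delta(Cx)\le C\Gamma_\delta(x)$ for $C\ge1$.

Let $G_{\rm h}$ be the contribution of the heavy edges to $G$. For group $L$, write

$$S_{L,\ell}=\|T_{L,\ell}\lambda\|_2^2,\qquad V_L=\sum_{I\text{ in group }L}\ \sum_{v\in I}\lambda_v^2.$$

*Proposition 1:* With probability $1-O(1/n)$, the following hold simultaneously for all paths, subpaths $I$, groups $L$ and bandwidths $\ell$:

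$$\Big|\sqrt{\hat\lambda(I)}-\sqrt{\lambda(I)}\Big|\le0.1,\tag{5}$$

$$G_{\rm h}\lesssim J+\sqrt{J\min(n,1/\delta)},\qquad S_{L,\ell}\lesssim \frac J\ell+\sqrt{\frac{JV_L}{\ell^3}}.\tag{6}$$

*Proof:* Condition on the anchor and the offsets. There are polynomially many subpaths, so Lemma 1 and the choice of $\nu$ give (5). Now condition also on a pilot sample satisfying (5). Every segment then has $0.81\le\lambda(I)\le9.61$.

Let $T$ be a matrix from Step 3, let $g$ be its score on one batch, and put $S=\langle T\lambda,\nabla\lambda\rangle\ge0$. The covariance matrix of the cell counts is at most $\mathrm{diag}(\lambda)$. Hence $\langle g,\nabla\lambda\rangle$ has mean $S$, and

$$\mathrm{Var}\langle g,\nabla\lambda\rangle\le v_1:=\sum_v\lambda_v(T^T\nabla\lambda)_v^2,$$

$$\mathbb E\|g\|_m^2\le v_2:=\sum_em_e\Big((T\lambda)_e^2+\sum_vT_{ev}^2\lambda_v\Big).$$

Suppose $S^2>16v_1$. By the inequalities of Chebyshev and Markov, a batch has $\langle g,\nabla\lambda\rangle\ge S/2$ and $\|g\|_m^2\le4v_2$ with probability at least $1/2$. The number of batches is a large multiple of $\log n$. Thus, with probability $1-O(1/n)$, every such matrix has a successful batch. Since $J\ge1$, all matrices then satisfy

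$$S^2\le16J(v_1+v_2).\tag{7}$$

On a heavy edge, (5) gives $\hat\lambda_v+\hat\lambda_w\asymp m_e$. There are $O(\min(n,1/\delta))$ heavy edges. For $T=T_{\rm h}$ we therefore have $S\asymp G_{\rm h}$, $v_1\lesssim S$ and $v_2\lesssim S+\min(n,1/\delta)$. Now (7) gives the first bound in (6).

For $T=T_{L,\ell}$ we have $S=S_{L,\ell}$. Let $T_I$ be the summand belonging to $I$, and put $S_I=\|T_I\lambda\|_2^2$. At most $L_I/\ell$ modes occur, and their entries are bounded by $\sqrt{2/L_I}$. The Cauchy–Schwarz inequality gives

$$\|T_I\lambda\|_\infty^2\le2S_I/\ell,\qquad \|T_I^T\nabla\lambda\|_\infty^2\le8S_I/\ell.$$

By orthonormality, each row and column of $T_I$ has squared norm at most $2\pi^2/\ell^3$. Using $2m_e\lambda_v\le m_e^2+\lambda_v^2$, we obtain

$$\sum_{e,v}m_e(T_I)_{ev}^2\lambda_v\lesssim\ell^{-3}\sum_{v\in I}\lambda_v^2.$$

Segments have bounded mass, and each vertex belongs to at most two of them. Summing gives $v_1+v_2\lesssim S/\ell+V_L/\ell^3$, and (7) completes the proof. ■

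The next proposition is the main step. Its idea is that a large variance at the finest bandwidth forces a usable signal at a coarser one. The frequency splitting is the one used to prove Nash's inequality [23].

*Proposition 2:* If (5) and (6) hold, then $G\lesssim\Gamma_\delta(J)\log n$.

*Proof:* *Heavy edges and thin runs.* Considering separately $J\ge\min(n,1/\delta)$ and its opposite, (6) gives $G_{\rm h}\lesssim\Gamma_\delta(J)$.

A thin run has $\lambda$-mass at most $1.21$, so its edges contribute at most $2.42$ to $G$. Unless it is the whole path, it adjoins a heavy vertex. The connecting edge contributes at least $(1.9-1.1)^2$ to $G_{\rm h}$, and different runs have different connecting edges. Thin runs therefore contribute at most $4G_{\rm h}+3$ in total.

*Energy of a group.* Fix a group $L$ with $K$ segments and contribution $G_L$ to $G$. We have

$$K\lesssim n,\qquad KL\lesssim1/\delta.\tag{8}$$

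If $K\le J$, then $G_L\lesssim K\le J$. Otherwise, let $\ell_0$ be the largest dyadic number not exceeding $\min\{L,\sqrt{K/J}\}$.

Write $a_{I,k}=\langle c_k,\lambda\rangle$ on segment $I$, and let $W$ be the sum of $a_{I,k}^2$ over the group and over $k>L_I/(2\ell_0)$. A mode with $L_I/(2\ell)<k\le L_I/\ell$ has $\mu_k>1/\ell$. Therefore

$$W\le\sum_{\ell\le\ell_0}\ell^2S_{L,\ell}\lesssim J\ell_0+\sqrt{JV_L\ell_0}.$$

Each remaining coefficient satisfies $a_{I,k}^2\le2\lambda(I)^2/L_I$. Parseval's identity then gives $V_L\lesssim K/\ell_0+W$. Since $J\ell_0\le K/\ell_0$, these two inequalities and (6) imply

$$V_L\lesssim K/\ell_0,\qquad W\lesssim\sqrt{JK},\qquad S_{L,1}\lesssim\sqrt{JK/\ell_0}.\tag{9}$$

*From energy to Hellinger distance.* Observe that $S_{L,1}$ is the sum of $(\nabla\lambda)_e^2$ over the edges of the group. We claim that

$$G_L^2\lesssim JKL\sqrt{\ell_0}.\tag{10}$$

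We use the elementary bound

$$(\sqrt a-\sqrt b)^2\le\min\Big\{|a-b|,\ \frac{(a-b)^2}{\max(a,b)}\Big\}.$$

If $\ell_0<L$, then $K<4J\ell_0^2$, so $S_{L,1}\lesssim J\sqrt{\ell_0}$. The Cauchy–Schwarz inequality gives $G_L^2\le KL\,S_{L,1}$, which proves (10).

If $\ell_0=L$, then $W$ is the total squared deviation of $\lambda$ from its averages on the segments. Each average is at least $0.81/L$. Hence at most $O(L^2W)$ edges have both endpoint masses below $1/(4L)$. Use the first elementary bound on these edges and the second on all other edges. This gives

$$G_L\lesssim\sqrt{L^2WS_{L,1}}+LS_{L,1}\lesssim\sqrt{JKL^{3/2}}+\sqrt{JKL},$$

and (10) follows again.

Finally, (8) gives $\ell_0^3\le KL/J\lesssim1/(J\delta)$ and $\ell_0^2\lesssim n/J$. Substituting in (10) yields $G_L\lesssim\Gamma_\delta(J)$. There are $O(\log n)$ groups. ■

For the function selected in Step 4, define

$$q(z)=\mathbb E[g_z(\epsilon)-g_z(\epsilon+z)]-4\mathbb E[g_z(\epsilon)^2+g_z(\epsilon+z)^2],$$

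where the expectation is over a fresh $\epsilon$.

*Proposition 3:* With probability $1-O(1/n)$, every $z\in\mathcal Z$ satisfies $q(z)\ge0$ and

$$\nu\min(1,z^2)\lesssim1+\nu q(z).\tag{11}$$

On the same event, every dyadic $\delta\in[n^{-3},\min(1,|z|)]$ satisfies

$$\nu h_\delta(z)\lesssim\Gamma_\delta\big(1+\nu q(z)\big)\log^3n.\tag{12}$$

*Proof:* Let $a=\sqrt{\nu P(A)}$, $b=\sqrt{\nu P(A-z)}$ and $s_z=\max_{A\in\mathcal A_z}|a-b|$. The collections $\mathcal A_z$ have polynomial total size and do not depend on the validation sample. By Lemma 1, we may assume that $|\hat a-a|$ and $|\hat b-b|$ are at most $0.1$ for all their members.

If $g_z\ne0$, then for the selected set both $(a-b)/(\hat a-\hat b)$ and $(a+b)/(\hat a+\hat b)$ lie in $[3/4,5/4]$. Consequently,

$$\nu q(z)\ge\Big(\frac9{256}-\frac{25}{1024}\Big)(\hat a-\hat b)^2\ge\frac{(\hat a-\hat b)^2}{100}.$$

If $g_z=0$, then $q(z)=0$ and $s_z\le1.2$. In both cases,

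$$s_z^2\lesssim1+\nu q(z).\tag{13}$$

Inequality (11) is trivial for $|z|<1/n$. Otherwise, sum $|P(A)-P(A-z)|$ over the at most $6n+1$ half-lines. Every point in the support is counted at least $\lfloor n\min(1,|z|)\rfloor$ times. Some half-line thus has a difference of at least $\min(1,|z|)/14$. Hence $s_z^2\gtrsim\nu\min(1,z^2)$, and (11) follows.

Next take a score normalized to $\|g\|_m=1$. The edges where $|g|>t$ have $m$-mass at most $\min(2\nu,t^{-2})$. By (4), each level set $A$ satisfies

$$\Big|\sum_{e\in A}(\nabla\lambda)_e\Big|\le\min\big\{m(A),\,s_z\sqrt{2m(A)}\big\}.$$

Integrate over the levels, using the first bound for $t>1$ and the second for $t\le1$. This gives $|\langle g,\nabla\lambda\rangle|\lesssim1+s_z\log n$. Every path built for $z$ therefore has

$$J\lesssim(1+\nu q(z))\log^2n.\tag{14}$$

It remains to choose the offset. We may assume $\nu h_\delta(z)\ge2$, since (12) is otherwise trivial. As a function of $u$, the quantity $G$ is at most $2\nu$ and has mean

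$$\nu\,\frac{\delta\lfloor|z|/\delta\rfloor}{|z|}\,h_\delta(z)\ge\frac{\nu h_\delta(z)}2.$$

An offset thus has $G\ge\nu h_\delta(z)/4$ with probability at least $1/(4\nu)$. All $n^2$ offsets fail with probability at most $e^{-n/4}$. A union bound, Proposition 2 and (14) prove (12). ■

### B. Upper Bounds

*Theorem 1:* Let Assumption 1 hold, let $f^*\in\mathcal F$, and let $X$ have any distribution. Put $D=1+\log|\mathcal F|/\log n$. For the output $\hat f$ of Algorithm 1, define

$$Z=(\hat f-f^*)(X)-(\hat f-f^*)(X'),$$

where $X,X'$ are fresh independent covariates. With probability $1-O(1/n)$, for all dyadic $\delta\in[n^{-3},1]$,

$$\mathbb E\big[h_\delta(Z)\mathbf 1_{\{|Z|\ge\delta\}}\big]\lesssim\frac{\Gamma_\delta(D)\log^4n}n,\qquad \mathbb E\min(1,Z^2)\lesssim\frac{D\log n}n.\tag{15}$$

*Proof:* Condition on everything except the comparison pairs, and assume the event of Proposition 3.

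If the defender is $f^*$, then $r=\epsilon$ is independent of $(X,X')$. Exchanging $X$ and $X'$ while keeping $r$ fixed changes the sign of (3). Hence the product of the factors $1+\xi$ has mean one. By Markov's inequality and a union bound, $f^*$ is undefeated with probability at least $1-1/n$.

Now let $f^*$ challenge $f$, and let $Z_f$ be the corresponding variable $z$. Then

$$\xi=g_{-Z_f}(\epsilon)-g_{Z_f}(\epsilon+Z_f).$$

The variable $Z_f$ is symmetric and independent of $\epsilon$. Using $(1+\xi)^{-1}\le1-\xi+2\xi^2$, we get

$$\mathbb E(1+\xi)^{-1}\le1-\mathbb Eq(Z_f).$$

By Markov's inequality, $f$ survives this challenge with probability at most

$$n|\mathcal F|\exp\{-\lfloor n/4\rfloor\,\mathbb Eq(Z_f)\}.$$

Thus, with probability at least $1-1/n$, every undefeated $f$ has $\lfloor n/4\rfloor\mathbb Eq(Z_f)\le2\log(n|\mathcal F|)$. In particular, $1+\nu\mathbb Eq(Z)\lesssim D$. Average (11) and (12), and apply Jensen's inequality to $\Gamma_\delta$. ■

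For a continuous design, information at the single shift $\delta$ controls all larger errors.

*Lemma 2:* Suppose that $U$ has a density bounded by $C_X$ and $\mathbb EU^2=2$. There is $c_X>0$, depending only on $C_X$, such that for $t\ge\delta$,

$$\mathbb E\big[h_\delta(tU)\mathbf 1_{\{|U|\ge1/(16C_X)\}}\big]\ge c_X\gamma_\delta(P).$$

*Proof:* By Plancherel's theorem, $h_\delta(z)=\int(1-\cos\omega z)\,d\varsigma(\omega)$ for a finite positive measure $\varsigma$.

Fix $a>0$ and put $\eta=1/(32C_X)$. The points $u\in[-2,2]$ with $\mathrm{dist}(au,2\pi\mathbb Z)<\eta\min(1,a)$ lie in at most $1+a$ intervals, of total length at most $4\eta$. The variable $U$ falls there with probability at most $1/8$. Moreover, $|U|>2$ has probability at most $1/2$, and $|U|<1/(16C_X)$ has probability at most $1/8$. Hence

$$\mathbb E\big[(1-\cos aU)\mathbf 1_{\{|U|\ge1/(16C_X)\}}\big]\gtrsim\eta^2\min(1,a^2).$$

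Take $a=|\omega|t$ and integrate, using $1-\cos\omega\delta\le2\min(1,\omega^2t^2)$. ■

*Theorem 2:* Let Assumption 2 hold, and let the independent noise be supported in an interval of length one. There is a constant $C$, depending only on $C_X$, with the following property. For every dyadic $\delta\le1$, if

$$n\ge C\,N\big(d,\delta,\gamma_\delta(P)\big)\log^5n,$$

then $\|\hat\beta-\beta\|\le\delta$ with probability at least $1-C/n$.

*Proof:* Write $\gamma=\gamma_\delta(P)$. For large $C$, the hypothesis implies that $n$ is large and $\delta\ge n^{-2}$. It also implies at least one of

$$n\delta^2\ge C'd\log n,\qquad n\gamma\ge C'\Gamma_\delta(d)\log^4n,\tag{16}$$

where $C'\to\infty$ as $C\to\infty$. For the last term in (1), this uses the equivalence

$$n\ge A\,d^{3/7}\delta^{-4/7}\gamma^{-8/7}\iff n\gamma\ge A^{7/8}\sqrt{d/\delta}\,(n/d)^{1/8}.\tag{17}$$

Let $\tilde P$ be the noise law after adding the uniform variable. A shift by $z$ changes $\tilde P$ by at most $n^{10}|z|$ in total variation. Isotropy gives $\mathbb E|f_b(X)-b^TX|\le2n^{-20}$ for each net point $b$. For the net point $b^\circ$ nearest to $\beta$, it gives $\mathbb E|f_{b^\circ}(X)-\beta^TX|\le3n^{-20}$.

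At a cost of $3n^{-9}$ in probability, we may therefore generate the data from $f_{b^\circ}$ and $\tilde P$. Theorem 1 applies, with $D\lesssim d$.

Suppose that $t=\|\hat\beta-\beta\|>\delta$. Write $(\hat\beta-\beta)^T(X-X')=tU$, so that $U$ satisfies the conditions of Lemma 2. The variable $Z$ of Theorem 1 has $\mathbb E|Z-tU|\le10n^{-20}$. Thus $|Z-tU|\le n^{-10}$ except with probability $10n^{-10}$. It follows that

$$\mathbb E\min(1,Z^2)\gtrsim\delta^2/C_X^2.$$

Under the first alternative in (16), this contradicts (15).

For the second alternative, let $\delta'=\delta/2^k$ with $32C_X\le2^k<64C_X$, so that $\delta'\ge n^{-3}$. Write $\tilde h$ for the distances associated with $\tilde P$. Uniform smoothing at width $\delta$ is uniform smoothing at width $\delta'$ followed by another convolution. Hence $\tilde h_{\delta'}\ge\tilde h_\delta$.

Squared Hellinger distance is at most $L^1$ distance, and $\|p_\delta-p_\delta(\cdot-z)\|_1\le2|z|/\delta$. The triangle inequality therefore gives

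$$\tilde h_\delta(z)\ge\tfrac12h_\delta(z')-O(n^{-8})\qquad\text{if }|z-z'|\le n^{-10}.\tag{18}$$

Also, $|U|\ge1/(16C_X)$ implies $|tU|\ge2\delta'$. By Lemma 2,

$$\mathbb E\big[\tilde h_{\delta'}(Z)\mathbf 1_{\{|Z|\ge\delta'\}}\big]\ge c_X\gamma/2-O(n^{-8}).$$

Here $\gamma\ge1/n$ and $\Gamma_{\delta'}(D)\lesssim C_X\Gamma_\delta(d)$. This again contradicts (15). ■

### C. Lower Bound

We construct a random noise law. Its information lies in faint oscillating blocks, called *combs*. Scattered among them are smooth blocks, called *masks*, each containing one observation on average.

Measure responses in units of $\delta$ and put $M=1/\delta$. Take an integer $L\ge10$ with $8L\le M$, and place $B=\lfloor M/(8L)\rfloor$ disjoint blocks of length $4L$ in $[0,M/2]$. In the local coordinate of a block, define

$$b(y)=\frac1{2L}\sin^2\frac{\pi y}{4L},\qquad \varphi_j(y)=\frac{\sin\pi(y-y_j)}{8L}\mathbf 1_{[y_j,y_j+2]}(y),$$

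where $y_j=L+2(j-1)$ for $1\le j\le L$. For $\sigma\in\{\pm1\}^L$, put $u_\sigma=\sum_j\sigma_j\varphi_j/b$. Then

$$\int b=1,\qquad\int bu_\sigma=0,\qquad|u_\sigma|\le\tfrac12,\qquad|u_\sigma'|\lesssim1.$$

Define an intensity $\Lambda$ independently on the blocks:

- with probability $\theta$, the block is a mask, with intensity $b$;
- otherwise it is a comb, with intensity $\kappa b(1+u_\sigma)$ and uniformly random $\sigma$.

On $[M/2,M]$, place one sine-squared bump of total mass $10n$. The noise law is $P=\Lambda/\int\Lambda$. In this subsection, write $K=B\theta$ and $G=B\kappa$.

Consider a Poisson process with intensity $\Lambda$, mixed over the randomness of $\Lambda$. Let $F(r_1,\dots,r_k)$ be its density with respect to $\sum_k dr_1\cdots dr_k/k!$, and define

$$\mathcal I=\mathbb E\sum_i(\partial_i\log F)^2.$$

*Proposition 4:* There are absolute constants $C_0,C_1$ for which the following hold.

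1) If $G\le n$ and at most $\min(B/2,50n)$ blocks are masks, then $\gamma_\delta(P)\ge G/(C_0n)$ in the original units.
2) If $\theta>0$ and $\kappa\le1$, then
$$\mathcal I\le C_1\Big(\frac n{M^2}+\frac{K+G}{L^2}+\frac{G^4L}{M^2K}\Big).\tag{19}$$
3) If $\theta=0$ and all signs are fixed, then $\mathcal I\le C_1(n/M^2+G)$.

*Proof:* In a comb, take $y=y_j+1+s$ with $|s|\le1/4$, and compare the masses of $[y-1,y)$ and $[y,y+1)$. Whatever the neighboring signs, the oscillating part contributes a difference of magnitude at least

$$\frac\kappa{8L}\cdot\frac{4\cos\pi s-2(1-\cos\pi s)}\pi\ge\frac{0.7\kappa}{8L}.$$

The smooth part contributes at most $\kappa\|b'\|_\infty=\pi\kappa/(8L^2)$. Thus the two masses differ by at least $\kappa/(24L)$, and each is at most $\kappa/L$. Their square roots have squared difference $\gtrsim\kappa/L$.

These points $y$ have total length $L/2$ in each comb. At least $B/2$ blocks are combs, and $\int\Lambda\le61n$. This proves 1).

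For 2), the density $F$ factors over the blocks and the large bump, so $\mathcal I$ is additive. The large bump contributes $O(n/M^2)$. The factor of a block containing $k$ points is $\Phi\prod_ib(r_i)$, where

$$\Phi=\theta e^{-1}+(1-\theta)e^{-\kappa}\kappa^kR,\qquad R=\mathbb E_\sigma\prod_i\big(1+u_\sigma(r_i)\big).$$

The mean intensity of the block is at most $(\theta+\kappa)b$, and $\int b'^2/b=\pi^2/(4L^2)$. Since $\Phi\ge\theta/e$, the block contributes at most a constant times

$$\frac{\theta+\kappa}{L^2}+\frac1\theta\sum_{k\ge1}\frac{\kappa^{2k}}{k!}\int\sum_i(\partial_iR)^2\prod_ib(r_i)\,dr.\tag{20}$$

Expand the square using two independent sign vectors, and let $\tau$ be their coordinatewise product. Put

$$w_j=\int\frac{\varphi_j^2}b,\qquad \tilde w_j=\int b\,\big((\varphi_j/b)'\big)^2.$$

Both are $O(1/L)$. Because the $\varphi_j$ have disjoint supports and integral zero, the series in (20) equals

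$$\kappa^2e^{\kappa^2}\,\mathbb E_\tau\Big[\Big(\sum_j\tau_j\tilde w_j\Big)e^{\kappa^2\sum_j\tau_jw_j}\Big]=\kappa^2e^{\kappa^2}\Big(\sum_j\tilde w_j\tanh(\kappa^2w_j)\Big)\prod_j\cosh(\kappa^2w_j).$$

This is $O(\kappa^4/L)$. Summing (20) over the $B\asymp M/L$ blocks proves (19).

In case 3), the intensity is deterministic and $\mathcal I=\int\Lambda'^2/\Lambda\lesssim n/M^2+G$. ■

*Theorem 3:* There are absolute constants $c,\delta_0,\gamma_0>0$ with the following property. Let $X$ have mean zero and covariance $I_d$. If $0<\delta\le\delta_0$, $0<\gamma\le\gamma_0$ and $n\le cN(d,\delta,\gamma)$, then every estimator $\tilde\beta$ in the linear model satisfies

$$\sup_{\|\beta\|\le1,\ P\in\mathcal P(\delta,\gamma)}\mathrm{Prob}\{\|\tilde\beta-\beta\|>\delta\}\ge\frac13.$$

*Proof:* *Choice of parameters.* Put $\eta=1/(5000C_1)$, $a=\min(\eta,1/3200)$ and

$$G=C_0n\gamma,\qquad\ell=\min\{(M/d)^{1/3},(n/d)^{1/2}\}.$$

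By (1) and the calculation in (17),

$$n/M^2\le cd,\qquad G\le C_0c^{7/8}\big(d+\sqrt{Md}\,\ell^{1/4}\big).\tag{21}$$

We take $c,\delta_0,\gamma_0$ sufficiently small in terms of $\eta,a,C_0$. In particular, $G\le an$ and $n/M^2\le\eta d$. We show that the construction can be made to satisfy

$$\mathcal I\le d/1250,\qquad\mathrm{Prob}\{P\in\mathcal P(\delta,\gamma)\}\ge0.98.\tag{22}$$

If $G\le\eta d$, take $L=10$, $\theta=0$ and fixed signs. Then parts 1) and 3) of Proposition 4 give (22).

Suppose now that $G>\eta d$. Then $n/d>\eta/(C_0\gamma_0)$ is large, and (21) forces $M/d$ to be large. We may thus assume

$$\ell\ge10,\qquad G\le2C_0c^{7/8}\sqrt{Md}\,\ell^{1/4}.$$

Take $L=\lceil\ell\rceil$ and $K=ad\ell^2$. Then $8L\le M$, $K\le n$ and $\theta=K/B\le32a\le0.01$.

We also have $G\le K$. Indeed, if $\ell^2=n/d$, then $K=an\ge G$. If $\ell^3=M/d$, then $G\le2C_0c^{7/8}d\ell^{7/4}\le K$. Consequently $\kappa\le1$, and

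$$\frac{K+G}{L^2}\le2\eta d,\qquad\frac{G^4L}{M^2K}\le\frac{32C_0^4c^{7/2}}a\,d\le\eta d.$$

Now (19) gives the first part of (22). By Markov's inequality, there are at most $50K\le\min(B/2,50n)$ masks with probability at least $0.98$. This gives the second part.

*Reduction to testing.* Attach independent covariates $X_i$ to the Poisson points $r_i$, and observe $(X_i,r_i+\beta^TX_i)$, still in units of $\delta$. The mixture density of these data is

$$F_\beta=F\big((y_i-\beta^Tx_i)_i\big).$$

Its square root is locally Lipschitz in $\beta$, because $\sqrt b$ is Lipschitz and vanishes at the block ends. The covariates are centered, isotropic and independent of the $r_i$, so

$$4\int\big(\partial_{\beta_j}\sqrt{F_\beta}\big)^2=\mathbb E\Big(\sum_iX_{ij}\,\partial_i\log F\Big)^2=\mathcal I.$$

Integrating along a coordinate direction, we find that changing one coordinate of $\beta$ by $t=7/\sqrt d$ changes the law by at most

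$$t\sqrt{\mathcal I}/2\le0.1\tag{23}$$

in total variation.

Let $\beta$ be uniform on $\{0,t\}^d$, and round an arbitrary estimate to this cube. As in Assouad's method [22], (23) shows that each coordinate is wrong with probability at least $0.45$. Hence at least $d/10$ coordinates are wrong with probability at least $0.35/0.9>0.38$. On this event, the squared error before rounding is at least $dt^2/40>1$. In the original units, the error exceeds $\delta$, and $\|\beta\|\le7\delta\le1$.

The number of Poisson points has conditional mean at least $10n$, so it is below $n$ with probability less than $0.01$. Otherwise, given $\Lambda$ and $\beta$, a random choice of $n$ points is an independent sample from (2), to which we apply $\tilde\beta$. By (22), its worst-case failure probability over the class is at least $0.38-0.02-0.01>1/3$. ■

*Remark:* If $P$ is known, one can add the score $(\nabla\lambda)_e/m_e$ in Step 3. It gives $J\ge G$ on every path, so the upper bounds hold with $\Gamma_\delta(x)$ replaced by $x$. Conversely, the first case in the proof of Theorem 3 uses a single fixed law. The known-law sample complexity over $\mathcal P(\delta,\gamma)$ is therefore $d\min\{\delta^{-2},\gamma^{-1}\}$ up to logarithms. The remaining factor in (1) is due entirely to not knowing the law.

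## V. Applications

### A. Accuracy in Fixed Dimension

Fix $d$ and take $\gamma=\gamma_0\delta^\alpha$ with $0\le\alpha\le2$. This condition is imposed only at the target resolution. Table II gives the smallest uniformly attainable $\delta$, up to logarithms.

**TABLE II. Attainable Resolution Over $\mathcal P(\delta,\gamma_0\delta^\alpha)$**

| Range | Known law, for $\alpha>0$ | Unknown law |
|---|---|---|
| $0\le\alpha\le1/12$ | $n^{-1/\alpha}$ | $n^{-7/(4+8\alpha)}$ |
| $1/12\le\alpha\le17/12$ | $n^{-1/\alpha}$ | $n^{-12/(7+12\alpha)}$ |
| $17/12\le\alpha\le2$ | $n^{-1/\alpha}$ | $n^{-1/2}$ |

An oracle improves polynomially on the root-$n$ rate whenever $\alpha<2$. Without the noise law, such an improvement can be guaranteed exactly when $\alpha<17/12$. In growing dimension, (1) shows that adaptation costs only logarithmic factors once $d\ge1/\delta$.

### B. Variable Selection

*Corollary 1:* Let $\delta\le1$ be dyadic, and let the independent noise be supported in an interval of length one. Suppose that $f^*$ depends on exactly $s$ of $p$ covariates, where $s$ is known. In each case below, Algorithm 1 recovers these covariates with probability at least $1-C/n$.

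1) Assumption 2 holds in $\mathbb R^p$, each nonzero coefficient exceeds $\delta$ in magnitude, $\gamma_\delta(P)\ge\gamma$, and
$$n\ge C\,N\big(s+s\log p/\log n,\ \delta,\ \gamma\big)\log^5n.$$
2) The covariate $X$ is uniform on $\{0,1\}^p$, and $f^*$ is any function with $|f^*|\le1$. Flipping each relevant coordinate changes $f^*$ by at least $2\delta$ at some point. Moreover, $h_\delta(z)\ge\gamma$ for all $|z|\ge\delta$, and
$$n\ge C\,32^sN\big(2^s+s\log p/\log n,\ \delta,\ \gamma\big)\log^5n.$$

Conversely, in setting 1) with $p>s$, $\delta\le\min\{\delta_0,1/(7\sqrt s)\}$ and $\gamma\le\gamma_0$, every selector has worst-case failure probability at least $1/3$ when $n\le cN(1,\delta,\gamma)$.

*Proof:* For 1), use a net of the $s$-sparse vectors in the unit ball. The proof of Theorem 2 uses the dimension only through $D$, which is now $O(s+s\log p/\log n)$. An error of at most $\delta$ forces the $s$-sparse output to contain the true support, and hence to equal it.

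For 2), add the same uniform variable to the responses. Use all functions of at most $s$ coordinates with values in $\mathcal G\cap[-1,1]$, so that $D\lesssim2^s+s\log p/\log n$. As in Theorem 2, we may replace $f^*$ by its rounding.

The difference $\hat f-f^*$ depends on at most $2s$ coordinates. If $\hat f$ omits a relevant coordinate, then $|Z|\ge\delta$ with probability at least $16^{-s}$. By (18), the two left sides of (15) are then at least $16^{-s}(\gamma/2-O(n^{-8}))$ and $16^{-s}\delta^2$. Since $32^{7/8}>16$, the sample size condition and (17) contradict one of the two bounds.

For the converse, use the noise construction with $d=1$. Give $s-1$ fixed coordinates the coefficient $7\delta$, and give the same coefficient to one of two further coordinates. Two applications of (23) bound the total variation between these alternatives by $0.2$. The testing error is at least $0.4$, and the final step of Theorem 3 subtracts at most $0.03$. ■

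## VI. Conclusion

For linear models with bounded independent noise and isotropic designs with bounded marginal densities, we determined the minimax sample complexity of GL under an unknown noise law, up to logarithmic factors. The exponents $7/12$ and $4/7$ arise because a component that masks coincidences among residuals also reveals their displacement. Pairwise kernel scores attain this limit when their bandwidths are adapted to the local density.

The result is minimax over $\mathcal P(\delta,\gamma)$, and particular laws can be easier. We leave open whether the same sample size suffices for an algorithm that is polynomial in the dimension, and what the corresponding limit is for heteroscedastic noise.
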